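\documentclass[reqno]{amsart}

\usepackage{a4wide, amssymb, mathtools}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{continued}{Example \ref{ex:key} (Continued)}

\renewcommand\ge{\geqslant}
\renewcommand\le{\leqslant}
\newcommand\D{\mathcal{D}}
\newcommand\M{\mathcal{M}}
\newcommand\Z{\mathbb{Z}}
\newcommand\R{\mathbb{R}}
\newcommand\F{\mathbb{F}}
\newcommand\dg{\mathrm{d}}

\begin{document}
\title{Maximal Fan Designs on Small Integer Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A design with $n$ points in $r$ factors has maximal fan if it identifies every hierarchical polynomial model with $n$ terms. An integer grid containing such a design has at least $n$ levels per factor, while the known existence argument gives $\exp(O(n^{1-1/r}))$ levels. For fixed $r$, polynomially many levels are shown to suffice: $n+O(n^{0.525})$ for two factors, $O(n^{3/2})$ for three, and $O(n^2\log^{r-3}n)$ for four or more. For two factors, the lower bound is attained by an explicit Latin hypercube whenever $n+1$ or $n+2$ is prime. It is also shown that, for fixed $r$ and any prescribed levels, almost every Latin hypercube with $n$ runs simultaneously identifies all hierarchical models with up to $n-O(n^{1-1/(3r)})$ terms.
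\end{abstract}

\maketitle

\section{Introduction}\label{s1}

An experimenter who studies the effect of $r$ factors on a response usually has to fix the runs before knowing which terms the fitted polynomial will need. It is then desirable that the design should rule out as few models as possible. A design with $n$ distinct points cannot identify a model with more than $n$ terms. If it identifies \emph{every} hierarchical model with $n$ terms, it is called a \emph{maximal fan design}.

The algebraic study of identifiability was initiated in~\cite{PW}. Maximal fan designs were introduced by Caboara, Pistone, Riccomagno and Wynn~\cite{CPRW}. They exist for all $n$ and $r$, because points in general position have the property~\cite[Theorem~30]{PRW}. In practice, however, factors are set on a scale of equally spaced values. Let $L(n,r)$ be the least $N$ for which the grid $\{0,\ldots,N-1\}^r$ contains a maximal fan design with $n$ points. Clearly $L(n,r)\ge n$. Equality means that some equally spaced Latin hypercube has maximal fan, and the question whether it holds goes back to~\cite{CPRW}.

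Berstein et al.~\cite[\S4.1]{BMORW} examined this question by computer for $r=2$ and $n\le15$. They conjectured the existence of Latin hypercubes with fixed levels that identify the much smaller class of corner cut models. Godolphin and Grant~\cite{GG}, whose work is our starting point, showed by elementary methods that a design can identify many hierarchical models that Gr\"obner bases miss. They also found, by enumeration, the eight-run fractions of a $4\times3$ factorial that identify every admissible model. For the computation of all identifiable hierarchical models of a given design, see~\cite{KK}.

The difficulty lies in the number of models. For fixed $r$ there are $\exp(\Theta(n^{1-1/r}))$ of them, and each gives a determinant that must not vanish. The general position argument accordingly yields only $L(n,r)\le\exp(O(n^{1-1/r}))$, and we know of no better published bound.

After the preliminaries of \S\ref{s2}, we show in \S\ref{s3} that $L(n,2)=n$ whenever $n+1$ or $n+2$ is prime, and that $L(n,2)=n+O(n^{0.525})$ for all $n$. In \S\ref{s4}, we prove that $L(n,3)=O(n^{3/2})$, and that $L(n,r)=O(n^2\log^{r-3}n)$ for each fixed $r\ge4$. In \S\ref{s5}, the number of levels is held at exactly $n$. There we prove, for fixed $r$, that almost every Latin hypercube identifies all hierarchical models with up to $n-O(n^{1-1/(3r)})$ terms. In \S\ref{s6}, we compare the resulting fans with those obtained from Gr\"obner bases, and state what remains open. A six-run example is followed through the paper.

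\section{Designs, Models and Fans}\label{s2}

Our terminology is that of~\cite{GG}. Throughout, $n\ge2$ and $r\ge2$, and logarithms are natural. A \emph{design} $\D$ is a set of $n$ distinct points $P_i=(x_{i1},\ldots,x_{ir})$ in $\R^r$. The monomial $x^\alpha=x_1^{\alpha_1}\cdots x_r^{\alpha_r}$ is identified with $\alpha\in\Z_{\ge0}^r$, and has total degree $\dg(\alpha)=\sum_j\alpha_j$. A \emph{model} $\M$ is a finite non-empty set of monomials, and $V_\M$ denotes their real linear span.

\begin{definition}
A model $\M$ is \emph{hierarchical} if it contains every divisor of each of its monomials. It is \emph{identifiable} from $\D$ if the \emph{model matrix} $[P_i^\alpha]$, with a row for each point and a column for each $\alpha\in\M$, has rank $|\M|$. Equivalently, no non-zero member of $V_\M$ vanishes on $\D$. The hierarchical identifiable models with $n$ terms are the \emph{leaves} of the \emph{statistical fan} of $\D$. The design has \emph{maximal fan} if every hierarchical model with $n$ terms is a leaf.
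\end{definition}

A hierarchical model can be enlarged, or reduced, one monomial at a time while remaining hierarchical. Hence a design that identifies all hierarchical models with $m$ terms also identifies all those with fewer. Counting divisors gives the condition, noted in~\cite[\S2]{GG}, that
\begin{equation}\label{box}
\prod_{j=1}^r(\alpha_j+1)\le|\M|\qquad\text{for every $\alpha$ in a hierarchical model $\M$.}
\end{equation}
For hierarchical $\M$, the space $V_\M$ is unchanged by the substitutions $x_j\mapsto a_jx_j+b_j$ with $a_j\ne0$. The origin and scale of each factor are therefore immaterial.

\begin{definition}
Let $A_1,\ldots,A_r$ be sets of $n$ real numbers each. A \emph{Latin hypercube} on these levels is a design with $n$ points in which $x_j$ takes every value in $A_j$ once, for each $j$. It is \emph{equally spaced} if every $A_j$ is an arithmetic progression.
\end{definition}

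A maximal fan design identifies $\{1,x_j,\ldots,x_j^{n-1}\}$, so each indeterminate takes $n$ distinct values. Thus $L(n,r)\ge n$, with equality if and only if some equally spaced Latin hypercube has maximal fan. Equality cannot hold for all pairs $(n,r)$. If $n\ge3$ and $r>n!$, then two columns of any Latin hypercube on $\{0,\ldots,n-1\}$ coincide, and some model $\{1,x_i,x_j\}$ is not identifiable. Our interest is in fixed $r$ and growing $n$.

Let $H(n,r)$ be the number of hierarchical models with $n$ terms. For fixed $r$, the order of $\log H(n,r)$ is $n^{1-1/r}$, by~\cite{BPA}. We shall use the explicit bound of~\cite[Theorem~1.5]{DPSTT}:
\begin{equation}\label{count}
\log H(n,r)\le K(n,r)\coloneqq\pi\sqrt{2/3}\;r^{\log r}\,n^{1-1/r}.
\end{equation}
The product of the $H(n,r)$ determinants is a non-zero polynomial in the entries $x_{ij}$, of degree at most $(n-1)H(n,r)$ in each. It follows that $L(n,r)\le(n-1)H(n,r)+1$, which is the bound mentioned in \S\ref{s1}.

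\begin{example}\label{ex:key}
Let $\D1$ be the equally spaced Latin hypercube with points
\[
(0,1),\quad(1,3),\quad(2,2),\quad(3,6),\quad(4,4),\quad(5,5).
\]
There are $H(6,2)=11$ hierarchical models with six terms, one for each partition of $6$. The model matrix for $1,x_1,x_1^2,x_2,x_1x_2,x_2^2$ has determinant $-36$, so the full quadratic model is a leaf. We shall see that the other ten models are leaves without computing their determinants.
\end{example}

\section{Maximal Fan Designs in Two Indeterminates}\label{s3}

To handle all models at once, we choose the design so that, modulo a prime, the columns of each model matrix solve a linear recurrence whose order is the number of terms. Such a solution cannot vanish at that many consecutive indices unless it is zero. This property of recurrences is classical. It underlies Prony's method and the sparse interpolation algorithm of~\cite{BT}, where every coordinate runs through a geometric progression. Here one coordinate runs through an arithmetic progression instead. For hierarchical models, this removes that coordinate from the condition on the prime. We state the result for general $r$, as it is needed again in \S\ref{s4}.

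\begin{proposition}\label{key}
Let $\M$ be a hierarchical model with $m$ terms, and put
\[
B=\{(\alpha_2,\ldots,\alpha_r):\alpha\in\M\}.
\]
Let $p$ be a prime, and let $q$ be a power of $p$ that exceeds every exponent of $x_1$ in $\M$. Let $g_2,\ldots,g_r\in\F_p^*$ be such that
\begin{equation}\label{distinct}
\text{the elements }\ \gamma_\beta=g_2^{\beta_2}\cdots g_r^{\beta_r},\quad\beta=(\beta_2,\ldots,\beta_r)\in B,\ \text{ are distinct.}
\end{equation}
Let $I$ be a set of $m$ consecutive non-negative integers. Suppose that the points $P_i\in\Z_{\ge0}^r$, $i\in I$, satisfy
\[
x_{i1}\equiv i\pmod q,\qquad x_{ij}\equiv g_j^{\,i}\pmod p\quad(j=2,\ldots,r).
\]
Then $\M$ is identifiable from these $m$ points.
\end{proposition}

\begin{proof}
Since $\M$ is hierarchical, it consists of the monomials $(a,\beta)$ with $\beta\in B$ and $0\le a<m_\beta$, for certain positive integers $m_\beta$ with sum $m$. Hence the polynomials
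\[
\binom{x_1}{a}x_2^{\beta_2}\cdots x_r^{\beta_r},\qquad(a,\beta)\in\M,
\]
form a basis of $V_\M$. They take integer values at the points $P_i$. It suffices to show that the $m\times m$ matrix of these values is non-singular modulo $p$, for then its determinant is a non-zero integer.

From $(1+T)^q\equiv1+T^q\pmod p$ we have $\binom{x+q}{a}\equiv\binom xa\pmod p$ whenever $a<q$. Modulo $p$, the entries of the matrix are therefore
\[
u_{a,\beta}(i)=\binom ia\gamma_\beta^{\,i}.
\]
Regard each $u_{a,\beta}$ as a sequence in $\F_p$ indexed by all $i\ge0$. Let $S$ be the shift operator, $(Su)(i)=u(i+1)$. Pascal's rule gives
\begin{equation}\label{shift}
(S-\gamma_\beta)u_{a,\beta}=\gamma_\beta u_{a-1,\beta}\quad(a\ge1),\qquad(S-\gamma_\beta)u_{0,\beta}=0.
\end{equation}

Suppose that $u=\sum c_{a,\beta}u_{a,\beta}$ vanishes on $I$, with coefficients in $\F_p$ that are not all zero. Choose $\beta$ for which some coefficient is non-zero, and then the largest $a$ with $c_{a,\beta}\ne0$. The operator
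\[
\Phi=(S-\gamma_\beta)^a\prod_{\delta\in B\setminus\{\beta\}}(S-\gamma_\delta)^{m_\delta}
\]
is a polynomial in $S$ of degree at most $m-1$. So the value of $\Phi u$ at the least element of $I$ is a linear combination of values of $u$ on $I$, and is zero. On the other hand, by~\eqref{shift}, $\Phi$ annihilates every summand of $u$ except the chosen one, and
\[
(\Phi u)(i)=c_{a,\beta}\,\gamma_\beta^{\,a+i}\prod_{\delta\in B\setminus\{\beta\}}(\gamma_\beta-\gamma_\delta)^{m_\delta}.
\]
By~\eqref{distinct}, this is non-zero for every $i$, which is a contradiction.
\end{proof}

When $x_{i1}=i$, we may take $q$ as large as we please, and only~\eqref{distinct} has to be checked. For two indeterminates, one choice of $g_2$ serves for every model. We write $y\bmod p$ for the least non-negative residue of $y$.

\begin{theorem}\label{two}
Let $g$ be a primitive root modulo a prime $p$, and let $n\le p-1$. Then any $n$ consecutive points of the sequence
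\begin{equation}\label{welch}
P_i=(i,\ g^i\bmod p),\qquad i=0,1,2,\ldots,
\end{equation}
form a maximal fan design. Consequently:
\begin{enumerate}
\item[(i)] if $n+1$ or $n+2$ is prime, there is an equally spaced Latin hypercube in two indeterminates with $n$ points and maximal fan, so that $L(n,2)=n$;
\item[(ii)] for all $n$, we have $n\le L(n,2)\le n+O(n^{0.525})$.
\end{enumerate}
\end{theorem}

\begin{proof}
In a hierarchical model with $n$ terms, the exponent of $x_2$ is at most $n-1\le p-2$. The powers $g^0,\ldots,g^{p-2}$ are distinct modulo $p$, so Proposition~\ref{key} applies with $g_2=g$.

If $p=n+1$, take $i=0,\ldots,p-2$, so that $x_2$ runs through $1,\ldots,p-1$. If $p=n+2$, take $i=1,\ldots,p-2$, so that $x_2$ runs through $2,\ldots,p-1$. This proves (i).

For (ii), let $p$ be the least prime exceeding $n$. The first $n$ points lie in $\{0,\ldots,n-1\}\times\{1,\ldots,p-1\}$, so $L(n,2)\le p-1$. By~\cite{BHP}, the interval $[y-y^{0.525},y]$ contains a prime for all large $y$. Hence $p=n+O(n^{0.525})$.
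\end{proof}

The permutations in (i) are well known for another reason: they are the Costas arrays of the Welch construction~\cite{Golomb}. Note that the designs in Theorem~\ref{two} are nested. An experiment carried out in the order~\eqref{welch} has maximal fan after each of its runs, up to the $(p-1)$th.

\begin{continued}
The design $\D1$ is~\eqref{welch} with $p=7$ and $g=3$. All eleven models are therefore leaves. Likewise, its first five points identify all seven hierarchical models with five terms.
\end{continued}

The same argument applies to fractions of a factorial in which levels are repeated, as considered in~\cite[\S4]{GG}. If $x_j$ has $n_j$ levels, then an identifiable hierarchical model must have $\alpha_j<n_j$ in all its monomials. Call a hierarchical model \emph{admissible} if it satisfies this condition for every $j$.

\begin{corollary}\label{factorial}
Let $p$ be an odd prime and let $q=p^e$, with $e\ge1$. The runs of the equally spaced $q\times(p-1)$ factorial can be ordered so that, for every $n\le q(p-1)$, the first $n$ runs identify every admissible model with $n$ terms.
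\end{corollary}

\begin{proof}
Let $g$ be a primitive root modulo $p$, and take $P_i=(i\bmod q,\ g^i\bmod p)$ for $0\le i<q(p-1)$. Since $q$ and $p-1$ are coprime, each run occurs exactly once. Proposition~\ref{key} applies to every admissible model.
\end{proof}

\section{Maximal Fan Designs in Three or More Indeterminates}\label{s4}

We now use designs of the form
\begin{equation}\label{general}
P_i=(i,\ g_2^{\,i}\bmod p,\ \ldots,\ g_r^{\,i}\bmod p),\qquad i=0,\ldots,n-1.
\end{equation}
If~\eqref{distinct} holds for all hierarchical models with $n$ terms, then $L(n,r)\le\max(n,p-1)$. Condition~\eqref{distinct} concerns only pairs of monomials, and by~\eqref{box} there are only polynomially many pairs to consider. The counting argument in part (ii) below is of the kind used to construct rank-one lattices for trigonometric polynomials; see~\cite{Kammerer}.

\begin{theorem}\label{poly}
The following bounds hold.
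\begin{enumerate}
\item[(i)] $L(n,3)\le(1+o(1))\,n^{3/2}$ as $n\to\infty$.
\item[(ii)] $L(n,r)\le2\cdot3^r\,n^2(1+\log n)^{r-3}$ for all $r\ge4$ and all $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\M$ be any hierarchical model with $n$ terms. The set $B$ of Proposition~\ref{key} is then a hierarchical model in $x_2,\ldots,x_r$ with at most $n$ terms.

\smallskip\noindent(i) Put $s=\lfloor\sqrt n\rfloor$, and let $p$ be the least prime with $p-1>(s+1)(n-1)$. Then $p=(1+o(1))n^{3/2}$. Take a primitive root $g$, and set $g_2=g^{s+1}$ and $g_3=g^{-s}$.

Suppose that $\gamma_\beta=\gamma_\delta$ for distinct $\beta,\delta\in B$, and write $\beta-\delta=(b,c)$. Then $p-1$ divides $(s+1)b-sc$. The model $B$ contains $1$, $x_2,\ldots,x_2^{|b|}$ and $x_3,\ldots,x_3^{|c|}$, so $|b|+|c|\le n-1$. Hence $|(s+1)b-sc|<p-1$, which forces $(s+1)b=sc$. Thus $(b,c)$ is a non-zero integer multiple of $(s,s+1)$. One of $\beta$ and $\delta$ is therefore divisible, as a monomial, by $x_2^sx_3^{s+1}$. By~\eqref{box}, this gives $(s+1)(s+2)\le n$, contrary to the choice of $s$. So~\eqref{distinct} holds.

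\smallskip\noindent(ii) Let $F$ be the set of non-zero $v=(v_2,\ldots,v_r)\in\Z^{r-1}$ such that
\[
\prod_{v_j>0}v_j\le n\qquad\text{and}\qquad\prod_{v_j<0}|v_j|\le n.
\]
By~\eqref{box}, the difference of two distinct members of $B$ lies in $F$. It therefore suffices to find $g_2,\ldots,g_r$ with $\prod_jg_j^{v_j}\ne1$ for all $v\in F$.

Let $\gcd(v)$ be the greatest common divisor of the entries of $v$. The map $(g_2,\ldots,g_r)\mapsto\prod_jg_j^{v_j}$ is a homomorphism into the cyclic group $\F_p^*$, and its image has index $\gcd(\gcd(v),p-1)$. Its kernel thus contains a proportion at most $\gcd(v)/(p-1)$ of all tuples. A suitable tuple exists as soon as
\[
p-1>G\coloneqq\sum_{v\in F}\gcd(v).
\]

To bound $G$, we use
\[
G\le\sum_{e=1}^ne\,\bigl|F\cap e\Z^{r-1}\bigr|.
\]
Put $\Lambda=1+\log n$, and note that $\Lambda^2\le2n$. For $u\ge1$ and $0<y\le n$, at most $y\Lambda^{u-1}$ ordered $u$-tuples of positive integers have product at most $y$. This follows by induction on $u$ from $\sum_{i\le n}1/i\le\Lambda$.

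Fix a pattern of signs for $v$, with $u$ positive and $w$ negative entries, so that $1\le u+w\le r-1$. If $u,w\ge1$, the pattern contributes at most
\[
n^2\Lambda^{u+w-2}\sum_{e=1}^ne^{1-u-w}.
\]
This is at most $n^2\Lambda$ if $u+w=2$, and at most $2n^2\Lambda^{u+w-2}$ otherwise. If $w=0$, the pattern contributes at most
\[
n\Lambda^{u-1}\sum_{e=1}^ne^{1-u}.
\]
This equals $n^2$ if $u=1$, and is at most $n\Lambda^u\le2n^2\Lambda^{u-2}$ otherwise. The case $u=0$ is symmetric. Since $r\ge4$, each pattern contributes at most $2n^2\Lambda^{r-3}$, and so
\[
G\le2\cdot3^{r-1}n^2\Lambda^{r-3}.
\]
By Bertrand's postulate there is a prime $p$ with $G<p-1\le2G+1\le3G$. The result follows.
\end{proof}

\begin{example}
For $n=6$ and $r=3$, the proof of (i) gives $s=2$ and $p=17$. With $g=3$ we have $g_2=10$ and $g_3=2$. The resulting design,
\[
(0,1,1),\quad(1,10,2),\quad(2,15,4),\quad(3,14,8),\quad(4,4,16),\quad(5,6,15),
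\]
identifies all $48$ hierarchical models with six terms in three indeterminates.
\end{example}

\section{Models Identifiable from Latin Hypercubes}\label{s5}

For $r\ge3$, the grids of Theorem~\ref{poly} have more than $n$ levels. In this section we keep to exactly $n$ levels and ask how much of the maximal fan can be retained. We first restrict the exponents, and then the number of terms.

\subsection{Saturated models with restricted exponents}

\begin{theorem}\label{restricted}
Let $n=p-1$, where $p$ is prime. Let $s$ be a positive integer coprime to $n$, with $s^{r-1}\le n$. Then there is an equally spaced Latin hypercube with $n$ points that identifies every hierarchical model with $n$ terms in which the exponents of $x_2,\ldots,x_r$ are less than $s$.

For fixed $r$ and large $p$, the integer $s$ can be chosen so that the statistical fan has at least $\exp(c_rn^{1-1/r})$ leaves, where $c_r>0$ depends only on $r$.
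\end{theorem}

\begin{proof}
In~\eqref{general}, take $g_j=g^{s^{j-2}}$, where $g$ is a primitive root. Each $g_j$ is a primitive root, so the design is an equally spaced Latin hypercube. The integers $\sum_{j\ge2}\beta_js^{j-2}$, with $0\le\beta_j<s$, are distinct and less than $p-1$. Hence~\eqref{distinct} holds for the models in question.

For large $n$, there are at least $r$ primes between $\frac12n^{1/(r-1)}$ and $n^{1/(r-1)}$, and the product of any $r$ of them exceeds $n$. So one of them does not divide $n$, and we take it as $s$. Let $d$ be the largest integer with $\binom{d+r}{r}\le n$. Then $d$ has order $n^{1/r}$, so $d<s$ for large $n$. Following~\cite[\S3]{DPSTT}, form a model from all monomials of total degree less than $d$, the monomial $x_1^d$, and any subset of the other monomials of total degree $d$. Add further powers of $x_1$ to make $n$ terms. This produces $2^{\binom{d+r-1}{r-1}-1}$ distinct leaves, as required.
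\end{proof}

By~\eqref{count}, no design has more leaves than this, apart from the value of $c_r$.

\subsection{Nearly saturated models}

We now allow all exponents and arbitrary levels $A_1,\ldots,A_r$. A \emph{random Latin hypercube} is obtained by taking the columns $(x_{1j},\ldots,x_{nj})$ to be independent, uniformly random orderings of the sets $A_j$. To cover all models at once, we need a failure probability smaller than $1/H(n,r)$ for each model.

The proof compares two effects of the largest total degree $d$ in the model. A linear dependence among design points must involve more than $d$ of them. In contrast, a polynomial in the model vanishes on a proportion at most about $d/n$ of the points obtained by recombining coordinates of different runs. A design that fails to identify the model thus distinguishes its own points from recombined points. For a random design this is very unlikely.

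Given $\M$, the \emph{row} of a point $P\in\R^r$ is the vector $(P^\alpha)_{\alpha\in\M}$. We say that $P$ is \emph{determined} by a set $T$ if its row lies in the span of the rows of the points of $T$. In that case, every member of $V_\M$ that vanishes on $T$ also vanishes at $P$.

\begin{lemma}\label{core}
Let $\M$ be a hierarchical model with largest total degree $d$. Let $T$ consist of $t$ points of a Latin hypercube, and suppose that their rows have rank $\rho<t$. Then at least $d+1+t-\rho$ points of $T$ are determined by the other points of $T$.
\end{lemma}

\begin{proof}
We first show that any $d+1$ or fewer points of a Latin hypercube have independent rows. Choose $\alpha\in\M$ with $\dg(\alpha)=d$. Single out one of the points, $P$, and divide the others into $r$ groups, the $j$th of size at most $\alpha_j$. For each point $P_i$ in the $j$th group, take the factor $x_j-x_{ij}$. The product of all these factors lies in $V_\M$ and vanishes at the other points. It does not vanish at $P$, since no level is repeated. As $P$ was arbitrary, the rows are independent.

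Now let $C$ be the set of points of $T$ that are determined by the others. Every linear relation among the rows of $T$ involves only points of $C$. The rows of $C$ therefore have rank $|C|-(t-\rho)$. They are dependent, so $C$ has more than $d+1$ points, and their rank is at least $d+1$.
\end{proof}

The next lemma is the Schwartz--Zippel bound~\cite{Schwartz}, in a form that allows sampling without replacement.

\begin{lemma}\label{zeros}
Let $f$ be a non-zero polynomial, with leading monomial $\alpha$ in the lexicographic order with $x_1\prec\cdots\prec x_r$. Let $Q$ be a random point, each of whose coordinates is, given the preceding ones, uniform on a set of at least $N$ values. Then $\Pr(f(Q)=0)\le\dg(\alpha)/N$.
\end{lemma}

\begin{proof}
We use induction on the number of indeterminates, the case of a non-zero constant being trivial. The coefficient of $x_r^{\alpha_r}$ in $f$ has leading monomial $(\alpha_1,\ldots,\alpha_{r-1})$. It vanishes with probability at most $(\dg(\alpha)-\alpha_r)/N$. When it does not vanish, at most $\alpha_r$ values of the last coordinate give $f(Q)=0$.
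\end{proof}

\begin{proposition}\label{tail}
Let $\M$ be a hierarchical model with $m=n-k$ terms, where $k\ge3r$. For any levels, the probability that a random Latin hypercube with $n$ points fails to identify $\M$ is at most
\[
\exp\left(-\frac{(k-3r)^3}{6rn^2}\right).
\]
\end{proposition}

\begin{proof}
Let $d$ be the largest total degree in $\M$, and let $\D$ be the unordered set $\{P_1,\ldots,P_n\}$. Given $\D$, all orderings of its points are equally likely. Put $b=\lfloor k/r\rfloor-2\ge1$. For $\ell=1,\ldots,b$, define
\[
t_\ell=m+(\ell+1)r,\qquad\theta_\ell=\frac{\ell r}{n},\qquad Q_\ell=(x_{t_\ell,1},\ x_{t_\ell+1,2},\ \ldots,\ x_{t_\ell+r-1,r}).
\]
Thus $Q_\ell$ takes one coordinate from each of $r$ successive runs. These runs exist because $t_b+r-1\le n$.

Let $X_\ell$ be the indicator of the event that $P_{t_\ell}$ is determined by $\{P_i:i<t_\ell\}$. Let $Y_\ell$ be the indicator of the event that $Q_\ell$ is determined by the same set. Put
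\[
Z=\sum_{\ell=1}^b\theta_\ell(X_\ell-Y_\ell),\qquad\sigma=\sum_{\ell=1}^b\theta_\ell^2.
\]
We estimate $E[e^Z]$ in two ways.

\smallskip\noindent{\bf Step 1}: We show that $E[e^Z]\le e^{\sigma/2}$, by the usual exponential martingale argument~\cite{Hoeffding}. Given $P_1,\ldots,P_{t_\ell-1}$, each of $P_{t_\ell}$ and $Q_\ell$ is uniformly distributed on the product of the $r$ sets of unused levels. Hence $X_\ell-Y_\ell$ has conditional mean zero. It lies in $[-1,1]$, so convexity gives
\[
E\bigl[e^{\theta_\ell(X_\ell-Y_\ell)}\bigm|P_1,\ldots,P_{t_\ell-1}\bigr]\le\cosh\theta_\ell\le e^{\theta_\ell^2/2}.
\]
The earlier summands of $Z$ are functions of $P_1,\ldots,P_{t_\ell-1}$. Applying the inequality for $\ell=b,b-1,\ldots,1$ in turn proves the claim.

\smallskip\noindent{\bf Step 2}: We show that $E[Z\mid\D]\ge\sigma$ whenever $\D$ fails to identify $\M$. Fix such a design, and a non-zero $f\in V_\M$ that vanishes on it. Write $t=t_\ell$.

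The rows of any $t$ points of $\D$ have rank at most $m-1$. Given $\D$ and the set $\{P_1,\ldots,P_t\}$, the point $P_t$ is uniform on that set. By Lemma~\ref{core},
\[
E[X_\ell\mid\D]\ge\frac{d+2+t-m}{t}\ge\frac{d+2+t-m}{n}.
\]

If $Y_\ell=1$, then $f(Q_\ell)=0$. Given $\D$, the first $j-1$ coordinates of $Q_\ell$ specify the points $P_t,\ldots,P_{t+j-2}$. The $j$th coordinate is then uniform on the values of $x_j$ at the other $n-j+1$ points. By Lemma~\ref{zeros},
\[
E[Y_\ell\mid\D]\le\min\left\{1,\frac{d}{n-r+1}\right\}\le\frac{d+r-1}{n}.
\]
On subtraction the degree $d$ cancels, leaving
\[
E[X_\ell-Y_\ell\mid\D]\ge\frac{t-m-r+3}{n}\ge\theta_\ell.
\]
Multiplying by $\theta_\ell$ and summing proves the claim.

\smallskip\noindent{\bf Step 3}: Let $\varepsilon$ be the probability that $\D$ fails to identify $\M$. By Step~2 and Jensen's inequality, $E[e^Z\mid\D]\ge e^\sigma$ on this event. With Step~1, we obtain
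\[
\varepsilon e^\sigma\le E[e^Z]\le e^{\sigma/2},
\]
so $\varepsilon\le e^{-\sigma/2}$. Finally, $b\ge k/r-3$ gives
\[
\sigma\ge\frac{r^2b^3}{3n^2}\ge\frac{(k-3r)^3}{3rn^2}.\qedhere
\]
\end{proof}

We can now prove the main result of this section. With $K=K(n,r)$ as in~\eqref{count}, put
\begin{equation}\label{kdef}
k=3r+\bigl\lceil(12rn^2K)^{1/3}\bigr\rceil.
\end{equation}
For fixed $r$, we have $k=O(n^{1-1/(3r)})$. In particular, $k<n$ for all large $n$.

\begin{theorem}\label{almost}
Let $k$ be given by~\eqref{kdef}, and suppose that $k<n$. Then, for any levels, with probability at least $1-e^{-K}$ a random Latin hypercube with $n$ points identifies every hierarchical model with at most $n-k$ terms.
\end{theorem}

\begin{proof}
It is enough to consider models with exactly $n-k$ terms. By~\eqref{count}, there are at most $e^K$ of these. By Proposition~\ref{tail}, each fails to be identifiable with probability at most $e^{-2K}$.
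\end{proof}

Alternatively, all models with $n$ terms can be recovered on the same $n$ levels, at the cost of a vanishing proportion of extra runs when $r$ is fixed.

\begin{corollary}\label{extra}
Let $k$ be given by~\eqref{kdef}, and suppose that $k<n$. Then every grid $A_1\times\cdots\times A_r$ with $n$ levels per factor contains a design with at most $n+4k$ points that identifies every hierarchical model with $n$ terms.
\end{corollary}

\begin{proof}
Fix a Latin hypercube $\D$ with the property in Theorem~\ref{almost}. Let $\M$ be a hierarchical model with $n$ terms, and let $W$ be the space of members of $V_\M$ that vanish on $\D$. Since $\M$ contains a hierarchical model with $n-k$ terms, $\dim W\le k$.

We claim that a non-zero $f\in W$ vanishes on at most half of the grid. Suppose that $\alpha\in\M$ has at least two non-zero exponents. Let $a$ be one of them, and put $c=\dg(\alpha)-a\ge1$. By~\eqref{box},
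\[
n\ge(a+1)(c+1)\ge2(a+c)=2\,\dg(\alpha).
\]
So the monomials of $\M$ with total degree greater than $n/2$ are pure powers. As $|\M|=n$, they are all powers of the same indeterminate, which we may take to be $x_1$. Now $f$ is not a polynomial in $x_1$ alone, for it would then have $n$ roots and degree less than $n$. Its leading monomial, in the order of Lemma~\ref{zeros}, therefore involves another indeterminate, and has total degree at most $n/2$. The claim follows from that lemma.

Add to $\D$ a sequence of $4k$ independent, uniformly random grid points. As long as some non-zero member of $W$ vanishes at all points added so far, the next point lowers the dimension of the space of such members with conditional probability at least $1/2$. So the probability that $\M$ remains unidentifiable is at most that of fewer than $k$ heads in $4k$ tosses of a fair coin. By Hoeffding's inequality~\cite{Hoeffding}, this is at most $e^{-k/2}$.

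Since $k<n$, we have $k^3\ge12rn^2K>12rk^2K$, and hence $k>2K$. By~\eqref{count}, the probability that some model remains unidentifiable is at most $e^{K-k/2}<1$.
\end{proof}

\section{Comparison with the Gr\"obner Basis Approach}\label{s6}

The \emph{algebraic fan} of a design consists of the leaves obtained from Gr\"obner bases as the monomial ordering varies. A \emph{corner cut} is a model that can be separated from its complement in $\Z_{\ge0}^r$ by a hyperplane. If a design with $n$ points identifies all corner cuts with $n$ terms, then these form its algebraic fan~\cite{OS}. For fixed $r$, their number is $O((n\log n)^{r-1})$, by~\cite{Wagner}.

The Latin hypercubes of Theorem~\ref{two}(i) identify all corner cuts in particular. They therefore establish Conjecture~8 of~\cite{BMORW}, with equally spaced levels, for two factors when $n+1$ or $n+2$ is prime. They also show how wide the gap between the two fans, illustrated in~\cite[\S5]{GG}, can be on an $n\times n$ grid. The algebraic fan has $O(n\log n)$ leaves. The statistical fan has one leaf for each partition of $n$, that is, $\exp((\pi\sqrt{2/3}+o(1))\sqrt n)$ leaves.

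\begin{continued}
Seven of the eleven leaves of $\D1$ are corner cuts. The other four are
\[
\{1,x_1,x_1^2,x_2,x_1x_2,x_1^2x_2\},\qquad\{1,x_1,x_1^2,x_1^3,x_2,x_2^2\},
\]
and the two models obtained from these by interchanging $x_1$ and $x_2$. No monomial ordering produces them.
\end{continued}

Godolphin and Grant ask whether models can be built term by term in a hierarchical order that does not follow total degree. For a maximal fan design, every such order succeeds and no term is ever discarded. Theorems~\ref{two} and~\ref{poly} show that, for fixed $r$, this freedom is available on a grid of polynomial size. By Theorem~\ref{almost}, almost every Latin hypercube offers the same freedom for all but the last $O(n^{1-1/(3r)})$ terms.

Two matters are left open. We have not determined whether $L(n,2)=n$ for every $n$, nor whether $L(n,r)=n$ for fixed $r\ge3$ and large $n$. Also, our results concern the rank of the model matrix only. They give no useful bound on the variances of the estimates, which should be assessed separately for the models of most interest.

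\end{document}
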